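# A short proof of Yuan's convergence theorems for the DFP algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Yuan proved in 1995 that the DFP method with Wolfe line searches converges on a twice continuously differentiable, uniformly convex function if the iterations satisfy any one of four additional conditions. A single short argument is given for all four, using only the weak Wolfe conditions. If the method failed to converge, each condition would keep the growth of the Hessian approximations at most linear, and their determinants would then have to grow at least exponentially.

**Keywords:** DFP algorithm, global convergence, Wolfe line search.

## 1 DFP algorithm

The method of Davidon [3] and of Fletcher and Powell [5] is a quasi-Newton method for the problem

$$\min_{x\in\mathbb R^n} f(x). \tag{1.1}$$

With $g_k=\nabla f(x_k)$, it can be described as follows.

**Algorithm 1.1** (*DFP*).

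Step 0. Choose $x_1\in\mathbb R^n$ and a symmetric positive definite matrix $B_1$. Let $k=1$.

Step 1. Stop if $g_k=0$. Otherwise let $d_k=-B_k^{-1}g_k$.

Step 2. Find a step length $\alpha_k>0$. Let $s_k=\alpha_kd_k$, $x_{k+1}=x_k+s_k$ and $y_k=g_{k+1}-g_k$.

Step 3. Compute

$$B_{k+1}=B_k-\frac{B_ks_ky_k^T+y_ks_k^TB_k}{s_k^Ty_k}+\left(1+\frac{s_k^TB_ks_k}{s_k^Ty_k}\right)\frac{y_ky_k^T}{s_k^Ty_k}. \tag{1.2}$$

Step 4. Increase $k$ by one and return to Step 1.

Write $\sigma_k=-g_k^Ts_k=\alpha_kg_k^TB_k^{-1}g_k$. For constants $0<c_1\le c_2<1$, the weak Wolfe conditions on $\alpha_k$ are

$$f(x_k)-f(x_{k+1})\ge c_1\sigma_k, \tag{1.3}$$

$$s_k^Ty_k\ge(1-c_2)\sigma_k. \tag{1.4}$$

We use one textbook fact about the update (see ref. [4]): if $B_k$ is positive definite and $s_k^Ty_k>0$, then $B_{k+1}$ is positive definite and

$$\det B_{k+1}=\frac{y_k^TB_k^{-1}y_k}{s_k^Ty_k}\,\det B_k. \tag{1.5}$$

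Under (1.4), therefore, every $B_k$ is positive definite and every $\sigma_k$ is positive.

For uniformly convex functions, Powell proved the convergence of the DFP method with exact line searches [7] and of the BFGS method with weak Wolfe line searches [8]. Byrd, Nocedal and Yuan [2] extended the latter result to the convex Broyden family with DFP excluded. Liu, Wang, Wen, Yuan and Zhang [6] recently showed that this exclusion is necessary: DFP can fail on a uniformly convex $C^2$ function, even under the strong Wolfe conditions. They also proved convergence when $n=2$ and the Hessian is, in addition, locally Lipschitz.

For general $n$ and uniformly convex $C^2$ functions, Yuan [11] gave four conditions on the iterations, each of which ensures convergence. They are listed in Theorem 2.1 below. His proofs, the only ones we know of, treat the conditions separately. Here all four are reduced to the estimate $\|B_k\|=O(k)$.

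Several ingredients are borrowed. Comparing the size of $B_k$ with its determinant through the arithmetic-geometric mean inequality is Powell's technique [8]; see also refs. [2, 10]. Linear growth of $B_k$ is a known convergence condition for trust region methods [9], and our recurrence (2.7) is in the spirit of bounded deterioration [1]. The quantities $\operatorname{tr}B_k$ and $\operatorname{tr}B_k^2$, and the telescoping of $\|g_k\|^2$, are already used in ref. [11].

We denote the Euclidean and spectral norms by $\|\cdot\|$ and the Frobenius norm by $\|\cdot\|_F$, and put $t_+=\max\{t,0\}$. A positive definite matrix $B$ satisfies $\|B\|\le\|B\|_F\le\operatorname{tr}B$.

**Assumption 1.1.**

(i) *The function $f$ is twice continuously differentiable, and $\nabla^2f(x)\succeq mI$ for all $x$ and some $m>0$.*

(ii) *Every step satisfies* (1.3) *and* (1.4).

This assumption is in force throughout. Let $x^*$ be the unique minimizer of $f$. The algorithm can stop only at $x^*$, so in the lemmas and proofs we take the sequence $\{x_k\}$ to be infinite. The first lemma is standard.

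**Lemma 1.1.** *The gradients $g_k$ are bounded, and there is a constant $M>0$ such that*

$$\|y_k\|\le M\|s_k\|,\qquad \|y_k\|^2\le Ms_k^Ty_k. \tag{1.6}$$

*The series $\sum\sigma_k$, $\sum\|s_k\|^2$ and $\sum\|y_k\|^2$ converge. If $\inf_k\|g_k\|=0$, then $x_k\to x^*$.*

*Proof.* The iterates stay in the compact convex set $\{x: f(x)\le f(x_1)\}$, on which $\nabla f$ is bounded and $\nabla^2f\preceq MI$ for some $M$. We have $y_k=G_ks_k$ with $G_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt$ and $0\prec G_k\preceq MI$, which gives (1.6).

Summing (1.3) shows that $\sum\sigma_k<\infty$. The other two series then converge by (1.6) and

$$0\ge f(x_{k+1})-f(x_k)\ge-\sigma_k+\tfrac m2\|s_k\|^2 .$$

The last assertion holds because $f(x_k)$ decreases and

$$\tfrac m2\|x_k-x^*\|^2\le f(x_k)-f(x^*)\le\tfrac1{2m}\|g_k\|^2. \qquad\square$$

## 2 Convergence analyses

Put $a_k=\alpha_k/s_k^Ty_k$. Since $B_ks_k=-\alpha_kg_k$, we have $s_k^TB_ks_k/s_k^Ty_k=a_k\sigma_k$, and (1.2) becomes

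$$B_{k+1}=B_k+E_k+R_k,\qquad E_k=a_k(g_ky_k^T+y_kg_k^T),\qquad R_k=(1+a_k\sigma_k)\frac{y_ky_k^T}{s_k^Ty_k}. \tag{2.1}$$

By (1.6),

$$\operatorname{tr}R_k=\|R_k\|_F\le M(1+a_k\sigma_k). \tag{2.2}$$

If $x_k\not\to x^*$, then $\delta=\inf_k\|g_k\|$ is positive by Lemma 1.1. In that case (1.4) gives

$$a_k\le\frac1{(1-c_2)\,g_k^TB_k^{-1}g_k}\le\kappa\|B_k\|,\qquad\text{where }\kappa=\frac1{(1-c_2)\delta^2}. \tag{2.3}$$

**Lemma 2.1.** *If $\|B_k\|=O(k)$, then $x_k\to x^*$.*

*Proof.* Suppose that $x_k\not\to x^*$. Then $a_i\le Ci$ for some constant $C$, by (2.3). Since $\sum\sigma_i<\infty$,

$$\frac1k\sum_{i=1}^ka_i\sigma_i\le\frac C{\sqrt k}\sum_{i\le\sqrt k}\sigma_i+C\sum_{i>\sqrt k}\sigma_i\longrightarrow0 .$$

The arithmetic-geometric mean inequality now gives $\prod_{i=1}^ka_i\sigma_i\le2^{-k}$ for all large $k$. On the other hand, (1.5) and the Cauchy-Schwarz inequality $(s_i^Ty_i)^2\le(s_i^TB_is_i)(y_i^TB_i^{-1}y_i)$ give

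$$\frac{\det B_{i+1}}{\det B_i}\ge\frac{s_i^Ty_i}{s_i^TB_is_i}=\frac1{a_i\sigma_i}. \tag{2.4}$$

Hence $2^k\det B_1\le\det B_{k+1}\le\|B_{k+1}\|^n=O(k^n)$ for all large $k$, which is impossible. $\square$

**Lemma 2.2.** *If either*

$$\sum_{k=1}^\infty(g_k^Ty_k)_+<\infty \tag{2.5}$$

*or*

$$\sum_{k=1}^\infty\frac{(g_k^TB_ky_k)_+}{\|B_k\|_F}<\infty, \tag{2.6}$$

*then $x_k\to x^*$.*

*Proof.* Suppose that $x_k\not\to x^*$. Take $\beta_k=\operatorname{tr}B_k$ in case (2.5) and $\beta_k=\|B_k\|_F$ in case (2.6). In both cases $\|B_k\|\le\beta_k$, so $a_k\le\kappa\beta_k$. It suffices to find $\varepsilon_k\ge0$ with

$$\beta_{k+1}\le(1+\varepsilon_k)\beta_k+M,\qquad\sum_{k=1}^\infty\varepsilon_k<\infty. \tag{2.7}$$

Indeed, induction then gives $\beta_{k+1}\le(\beta_1+Mk)\prod_{i=1}^k(1+\varepsilon_i)=O(k)$, and Lemma 2.1 yields a contradiction.

In case (2.5), take traces in (2.1) and use (2.2):

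$$\beta_{k+1}\le\beta_k+2a_kg_k^Ty_k+Ma_k\sigma_k+M. \tag{2.8}$$

Thus (2.7) holds with $\varepsilon_k=2\kappa(g_k^Ty_k)_++\kappa M\sigma_k$.

In case (2.6), the bound $\|E_k\|_F\le2a_k\|g_k\|\|y_k\|$ gives

$$\|B_k+E_k\|_F^2\le\beta_k^2+4a_k(g_k^TB_ky_k)_++4a_k^2\|g_k\|^2\|y_k\|^2. \tag{2.9}$$

Apply $\sqrt{\beta^2+t}\le\beta+t/(2\beta)$, and then add $R_k$ using the triangle inequality and (2.2):

$$\beta_{k+1}\le\beta_k+\frac{2a_k(g_k^TB_ky_k)_++2a_k^2\|g_k\|^2\|y_k\|^2}{\beta_k}+Ma_k\sigma_k+M.$$

Thus (2.7) holds with

$$\varepsilon_k=2\kappa\frac{(g_k^TB_ky_k)_+}{\beta_k}+2\kappa^2\|g_k\|^2\|y_k\|^2+\kappa M\sigma_k,$$

which is summable by (2.6) and Lemma 1.1. $\square$

Yuan's results now follow.

**Theorem 2.1.** *Let Assumption 1.1 hold. Algorithm 1.1 either stops at $x^*$ or generates a sequence converging to $x^*$, provided that one of the following conditions is satisfied:*

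(a) *$\inf_k\alpha_k>0$, and $\operatorname{tr}B_{k+1}\ge\operatorname{tr}B_k$ for all large $k$;*

(b) *$\|g_{k+1}\|\le\|g_k\|$ for all large $k$;*

(c) *$\sum_k\|s_k\|<\infty$;*

(d) *$g_k^TB_ky_k\le0$ for all large $k$.*

*Proof.* We apply Lemma 2.2. Condition (d) gives (2.6) at once. Condition (c) gives (2.5), because $|g_k^Ty_k|\le M\|g_k\|\|s_k\|$ and the gradients are bounded. Condition (b) gives (2.5), because

$$2g_k^Ty_k=\|g_{k+1}\|^2-\|g_k\|^2-\|y_k\|^2. \tag{2.10}$$

Under (a), take traces in (2.1) and divide by $a_k$. For all large $k$,

$$0\le2g_k^Ty_k+\left(\frac1{\alpha_k}+\frac{\sigma_k}{s_k^Ty_k}\right)\|y_k\|^2\le2g_k^Ty_k+C\|y_k\|^2,$$

where $C=1/\inf_k\alpha_k+1/(1-c_2)$. The last expression is thus at least $0$ and at least $2g_k^Ty_k$. By (2.10),

$$2(g_k^Ty_k)_+\le2g_k^Ty_k+C\|y_k\|^2\le\|g_{k+1}\|^2-\|g_k\|^2+C\|y_k\|^2 .$$

The right-hand side has bounded partial sums by Lemma 1.1, so (2.5) holds. $\square$

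## 3 Discussion

Cases (b), (c) and (d) give Theorems 2.2, 2.3 and 2.4 of ref. [11], with (d) now required only for large $k$. Case (a) corresponds to Theorem 2.1 there. The statement of that theorem is missing from the copy available to us, so its hypotheses have been taken from its proof. That proof also invokes the strong Wolfe condition, which is not needed here.

The original analysis consists of four separate arguments, supported by six lemmas and a corollary. These estimate the trace of $B_k^{-1}$, the changes in $g_k^TB_k^{-1}g_k$, and sums of several powers of $\alpha_k$ and $\|d_k\|$. None of those estimates is used above. Lemma 2.1 could also be deduced from inequalities (2.18) and (2.25) of ref. [11], so the main saving lies in Lemma 2.2. There the growth of $B_k$ is bounded in terms of $B_k$ itself, rather than by sums involving $\alpha_k$ and $1/\|d_k\|$.

The argument also proves a little more. By (2.10) and Lemma 2.2, condition (b) can be weakened to

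$$\sum_{k=1}^\infty\bigl(\|g_{k+1}\|-\|g_k\|\bigr)_+<\infty .$$

Ref. [11] closes by remarking that either of two further inequalities, valid for all $k$ with a constant $c>0$, would be sufficient. In our notation they read

$$\sum_{i=1}^ka_ig_i^Ty_i\le c\sum_{i=1}^k\alpha_i,\qquad\qquad\sum_{i=1}^ka_i|g_i^TB_iy_i|\le c\sum_{i=1}^k\frac1{\|d_i\|^2}. \tag{3.1}$$

These also reduce to Lemma 2.1. If $x_k\not\to x^*$, then (1.6) and (2.3) give

$$\alpha_i=a_is_i^Ty_i\le\kappa M\|s_i\|^2\|B_i\|,\qquad\frac1{\|d_i\|^2}=\frac{\alpha_i^2}{\|s_i\|^2}\le\kappa^2M^2\|s_i\|^2\|B_i\|^2 .$$

Under the first inequality in (3.1), take $\beta_k=\operatorname{tr}B_k$ and sum (2.8). Under the second, take $\beta_k=\|B_k\|_F$, expand $\beta_{i+1}^2\le(\|B_i+E_i\|_F+\|R_i\|_F)^2$ using (2.2), (2.9) and $\|B_i+E_i\|_F=O(\beta_i)$, and sum. The respective results are

$$\beta_{k+1}\le\beta_1+\sum_{i=1}^k(\varepsilon_i\beta_i+C),\qquad\qquad\beta_{k+1}^2\le\beta_1^2+\sum_{i=1}^k(\varepsilon_i\beta_i^2+2C\beta_i+C^2),$$

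with a constant $C>0$ and summable $\varepsilon_i\ge0$. Call the right-hand sides $u_{k+1}$ and $u_{k+1}^2$, respectively, with $u_k>0$ and $u_1=\beta_1$. In both cases $\beta_k\le u_k$ and $u_{k+1}\le(1+\varepsilon_k)u_k+C$. Hence $\|B_k\|=O(k)$, and Lemma 2.1 gives a contradiction.

Finally, the bound $O(k)$ in Lemma 2.1 cannot be replaced by $O(k^{4/3})$. By Lemma 4 of ref. [6], $\|B_k\|$ has order $k^{4/3}$ in the nonconvergent example of Section 2 of that paper.
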